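# When Does a Learner's Randomness Cost Samples? Sharp Second-Order Limits for Supervised Learning as Lossy Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Sugiyama and Uchida treat data sampling as lossy encoding and a fixed randomized learner as the decoder. For $k$ sampled regions, their lower bounds contain a Gaussian dispersion term, with an overfitting part $V_{\rm in}$, and a correction that is only known to be $O(1)$. This paper determines the best possible second-order bound for learners that satisfy moment conditions on their noise. The bound depends on a new parameter, the effective number $m$ of random seeds. If $m\gg\sqrt k$, the correction can be removed. If $m\asymp\sqrt k$, an explicit non-Gaussian law gives a strictly smaller term. If $m\ll\sqrt k$, the overfitting part changes sign and order, and can save a number of samples proportional to $kV_{\rm in}/m$. We construct learners that attain the bound in all three regimes.

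## 1 Introduction

Finite blocklength analysis describes how the optimal rate of a lossy code approaches the rate-distortion function [2, 3]. Sugiyama and Uchida [1] brought it to supervised learning. In their model, a sampling strategy observes $k$ random regions and selects $n$ samples, each of description length $b$. A fixed learner $\mathcal A$ must then reach average error $d$ on those regions with probability $1-\epsilon$. Their Theorem 4.5 bounds the smallest sufficient size $n^*$ by

$$bn^*\ \ge\ kR+\sqrt{k(V_{\rm bet}+V_{\rm in})}\,Q^{-1}(\epsilon)+k\Delta_k+O(\log k).\tag{1}$$

They interpret $V_{\rm bet}$ as inductive bias mismatch and $V_{\rm in}$ as overfitting.

The correction $\Delta_k$ compares this problem with a local scheme that reruns the learner independently in each region. Its two parts are shown to be $O(1)$ and $O(k^{-1/6})$ [1, Appendix B], and either estimate exceeds the dispersion term. Hence (1) leaves open whether $V_{\rm in}$ costs any samples. The obstacle is that the actual learner runs once, so all $k$ regions share one random seed. In this paper, we ask what can replace $\Delta_k$.

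Our first contribution is a lower bound with no $k$-letter correction (Theorem 4.4). It depends only on $R$, $V_{\rm bet}$, $V_{\rm in}$ and an effective number of seeds $m$. Its second-order term is as follows, where $V=V_{\rm bet}+V_{\rm in}$.

| Effective seeds | Best possible lower bound on $bn^*-kR$ |
|---|---|
| $m\gg\sqrt k$ | $\sqrt{kV}\,Q^{-1}(\epsilon)$ |
| $m\sim c\sqrt k$ | $L_c(\epsilon)\sqrt k$, with explicit $L_c(\epsilon)<\sqrt V Q^{-1}(\epsilon)$ |
| $1\ll m\ll\sqrt k$ | $-\dfrac{\epsilon}{1-\epsilon}\cdot\dfrac{kV_{\rm in}}{2m}$ |

Our second contribution is a matching construction for all values of these parameters (Theorem 4.5). It satisfies the assumptions of [1]. It shows that, under those assumptions alone, $\Delta_k$ cannot be replaced by any universal sequence tending to zero.

Our third contribution is the corresponding sharp bound on generalization error (Theorem 4.7).

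## 2 Preliminaries

**Sampling and Learning.** Logarithms are natural, and $b$ is measured in nats. The set $\mathcal T_n$ of datasets of size $n$ has $e^{bn}$ elements. The learner $\mathcal A$ is a Markov kernel from $\bigcup_n\mathcal T_n$ to hypotheses. We write $\langle\cdot\rangle_t$ for the average over its output $h$ on dataset $t$.

The regions $W_1,\dots,W_k$ are i.i.d. with law $P_W$. The error of $h$ on $w$ is $\mathsf d(w;h)$, and $\mathsf d(w^k;h)=\frac1k\sum_i\mathsf d(w_i;h)$. Put

$$\mathrm{succ}_t(w^k,d')=\langle\mathbf 1\{\mathsf d(w^k;h)\le d'\}\rangle_t,\qquad \mathrm{succ}^*(k,n,d')=\mathbb E\max_{t\in\mathcal T_n}\mathrm{succ}_t(W^k,d').$$

The sample complexity $n^*$ is the least $n$ with $\mathrm{succ}^*(k,n,d)\ge1-\epsilon$. Every dataset is available to the strategy. Restricting the strategy can only increase $n^*$.

**Rate-Distortion Function.** Let $f_t(w)=\langle\mathsf d(w;h)\rangle_t$ and

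$$R=R(d)=\inf\{\mathbb I(W;T):\mathbb E f_T(W)\le d\},\qquad\lambda=-R'(d)>0.$$

We adopt Assumptions (I)–(VI) of [1]:

- (I) $\mathsf d$ is bounded.
- (II) Under an expected-distortion constraint, the optimal rate $bn/k$ tends to $R$. This is the form in which [1] uses the assumption, through its Theorem 4.2.
- (III), (V) $d$ is interior to the interval where $0<R(d)<\infty$, and $0<\epsilon<1$.
- (IV) A strategy $\mathcal S^*$ attains $R(d)$ with expected distortion $d$.
- (VI) The tilted information, defined next, has a finite third moment.

Our lower bounds do not use (II).

**Tilted Information.** Let $\iota$ be the information density of $\mathcal S^*$ and $P_T^*$ its output law. The tilted information of [1] is $\jmath_W=\iota(w;t)+\lambda(\mathsf d(w;h)-d)$. Its variance splits into $V_{\rm bet}=\mathrm{Var}\,\mathbb E[\jmath_W|W]$ and $V_{\rm in}=\mathbb E\,\mathrm{Var}(\jmath_W|W)$.

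Define the bounded function $j(w)=-\log\sum_tP_T^*(t)e^{-\lambda(f_t(w)-d)}$. Csiszár's optimality conditions [4] (see also [2]) state that $\iota(w;t)=j(w)-\lambda(f_t(w)-d)$ almost surely, and that

$$c_t:=\mathbb E\,e^{j(W)-\lambda(f_t(W)-d)}\le1\quad\text{for every }t.\tag{2}$$

In particular, $\mathbb Ej(W)=R$.

## 3 The Learner's Randomness as Shared Noise

**Noise:** Define

$$X_t(w,h)=\lambda(\mathsf d(w;h)-f_t(w)),\qquad \mu_t(\mathrm dw)=c_t^{-1}e^{j(w)-\lambda(f_t(w)-d)}P_W(\mathrm dw).$$

Under $\mathcal S^*$, the measure $\mu_t$ is the law of $W$ given $T=t$. We have $\jmath_W=j(w)+X_t(w,h)$ and $\langle X_t(w,\cdot)\rangle_t=0$. Therefore

$$V_{\rm bet}=\mathrm{Var}\,j(W),\qquad V_{\rm in}=\mathbb E X_T(W,H)^2.$$

Thus $V_{\rm in}$ measures only the learner's internal randomness, and it vanishes for every deterministic learner. We assume $V_{\rm in}>0$. The total noise is $Z_t(h)=\sum_{i\le k}X_t(W_i,h)$.

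**Selecting the Noise:** The following heuristic explains the results and is not used in the proofs. Suppose the learner has $m$ seeds. The strategy does not know which seed will be drawn, but it knows all $m$ values of $Z_t$, which average to zero. It can look for a dataset where a fraction $1-\epsilon$ of these values is near $-a$ and the rest are near $a(1-\epsilon)/\epsilon$.

Such a dataset relaxes the distortion constraint by $a$ nats. Finding it costs about $m(1-\epsilon)a^2/(2\epsilon kV_{\rm in})$ nats. The best net gain is $\frac{\epsilon}{1-\epsilon}\frac{kV_{\rm in}}{2m}$, which competes with the dispersion when $m\asymp\sqrt k$.

## 4 Theoretical Analysis

**Notation.** $G$ is standard normal, with distribution function $\Phi=1-Q$. The variable $U$ is uniform on $(0,1)$ and independent of $G$. We write $\mathrm{kl}$ for binary relative entropy and $\mu_t[\cdot]$ for integration over $w$.

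A sequence of positive integers $m_n\to\infty$ is *admissible* if $m_{n'}/m_n\to1$ whenever $n\to\infty$ and $n'/n\to1$. Given such a sequence, set

$$m=m_{\lceil kR/b\rceil},\qquad r_k=\sqrt k+k/m.$$

### 4.1 Definition of Key Concepts

**Definition 4.1.** A learner has *at least $m_n$ effective seeds* if the following hold uniformly over $t\in\mathcal T_n$ as $n\to\infty$.

- (C1) $\langle|\mu_t[X_t]|\rangle_t=o(n^{-1/2})$.
- (C2) $\langle|\mu_t[X_t^2]-V_{\rm in}|\rangle_t=o(1)$.
- (C3) $\mu_t[\langle gX_t\rangle_t^2]\le(V_{\rm in}/m_n)\langle g^2\rangle_t$ for every bounded function $g(h)$.
- (C4) $\sup_{|g|\le1}\mu_t[|\langle gX_t\rangle_t|^3]=o(m_n^{-1}+n^{-1/2})$.

**Interpretation:** Conditions (C1) and (C2) say that most seeds have the same risk and the same noise level under $\mu_t$. Condition (C3) bounds the largest eigenvalue of the noise covariance operator, whose trace tends to $V_{\rm in}$. So $m_n$ is a lower bound on its effective rank. Condition (C4) is a Lyapunov condition, and it follows from (C3) when $m_n\gg\sqrt n$.

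**Definition 4.2.** For $A,B>0$ and $p\in(0,1)$, let

$$y_{A,B}(p)=\frac A2+\min_{z\in\mathbb R}\Big\{\sqrt B\,z+\frac BA\,\mathrm{kl}(p\,\|\,\Phi(z))\Big\}.$$

On the boundary, let $y_{0,B}(p)=\sqrt B\,\Phi^{-1}(p)$ and $y_{A,0}(p)=-A(1-p)/(2p)$. Define $\Lambda_{k,m}(\epsilon)$ as the $(1-\epsilon)$-quantile of

$$\sqrt{kV_{\rm bet}}\,G+y_{kV_{\rm in}/m,\;kV_{\rm in}}(U).$$

### 4.2 Lower Bound of Sample Complexity

We begin with a nonasymptotic converse that needs none of (C1)–(C4). For fixed regions, let

$$q_p(Z_t)=\min\{a:\langle\mathbf 1\{Z_t\le a\}\rangle_t\ge p\}$$

be the $p$-quantile of the noise over seeds. Put

$$\Gamma_t(p)=-\log\mathbb E_{\mu_t^{\otimes k}}\,e^{-q_p(Z_t)},\qquad J=\sum_{i\le k}j(W_i).$$

**Theorem 4.3.** For all $k,n,d',\gamma$ and $p\in(0,1)$,

$$\mathbb P\Big[\max_{t\in\mathcal T_n}\mathrm{succ}_t(W^k,d')\ge p\Big]\le\mathbb P[J<\gamma]+\exp\Big(bn+\lambda k(d'-d)-\gamma-\min_{t\in\mathcal T_n}\Gamma_t(p)\Big).$$

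The main step is to bound $\Gamma_t(p)$ from below by the function $y$. This gives the following result. Both theorems are proved in Appendix B.

**Theorem 4.4.** Let $(m_n)$ be admissible, and let $\mathcal A$ have at least $m_n$ effective seeds. If $n^*\to\infty$ as $k\to\infty$, then

$$bn^*\ge kR+\Lambda_{k,m}(\epsilon)-o(r_k).\tag{3}$$

The hypothesis $n^*\to\infty$ excludes only the case in which datasets of bounded size suffice for infinitely many $k$. The next theorem shows that (3) cannot be improved. Its proof is in Appendix C.

**Theorem 4.5.** Fix $R>0$, $V_{\rm bet}\ge0$, $V_{\rm in}>0$ and an admissible sequence $(m_n)$. There are a binary classification task, a level $d$, and a learner with these values of $R,V_{\rm bet},V_{\rm in}$ such that:

1. Assumptions (I)–(VI) and Conditions (C1)–(C4) hold.
2. On a dataset of size $n$, the learner draws one of $m_n+1$ seeds uniformly.
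3. For every $\epsilon\in(0,1)$, $\;bn^*=kR+\Lambda_{k,m}(\epsilon)+o(r_k)$.

The task and the learner do not depend on $k$ or $\epsilon$. Appendix A evaluates the bound as follows.

**Theorem 4.6.** Suppose $k,m\to\infty$.

1. If $m/\sqrt k\to\infty$, then $\Lambda_{k,m}(\epsilon)=\sqrt{kV}Q^{-1}(\epsilon)+o(\sqrt k)$.
2. If $m/\sqrt k\to c\in(0,\infty)$, then $\Lambda_{k,m}(\epsilon)/\sqrt k$ tends to the $(1-\epsilon)$-quantile $L_c(\epsilon)$ of $\sqrt{V_{\rm bet}}G+y_{V_{\rm in}/c,V_{\rm in}}(U)$. This variable has mean $-\infty$, and $L_c(\epsilon)<\sqrt VQ^{-1}(\epsilon)$.
3. If $m/\sqrt k\to0$, then $\Lambda_{k,m}(\epsilon)=-(1+o(1))\frac{\epsilon}{1-\epsilon}\frac{kV_{\rm in}}{2m}$.

**Interpretation of $V_{\rm in}$:** The Gaussian term in (1) is valid for the whole class of Definition 4.1 exactly when $m_n/\sqrt n\to\infty$. For the constructed learner, the threshold lies at $\frac12\log_2k$ random bits. Well below it, a larger $V_{\rm in}$ lowers the sample complexity for every $\epsilon$.

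**Interpretation of $\Delta_k$:** Let $\delta_k\to0$ be any positive sequence. If $m_n$ increases by one at sufficiently sparse times, it is admissible and $m\delta_k\to0$. Theorems 4.5 and 4.6 then give $bn^*/k\le R-\delta_k$ for all large $k$. Thus no correction that tends to zero and depends only on $(k,\epsilon,R,V_{\rm bet},V_{\rm in})$ can replace $\Delta_k$ in (1).

### 4.3 Lower Bound of Generalization Error

Fix $n=\lceil kR/b\rceil$ and let $D_k=\inf\{d':\mathrm{succ}^*(k,n,d')\ge1-\epsilon\}$. The following is the sharp counterpart of [1, Theorem 4.6].

**Theorem 4.7.** If $(m_n)$ is admissible and $\mathcal A$ has at least $m_n$ effective seeds, then

$$D_k\ge d+\frac{\Lambda_{k,m}(\epsilon)}{\lambda k}-o\Big(\frac{r_k}k\Big).$$

The learner of Theorem 4.5 attains this bound up to $o(r_k/k)$.

The two directions are proved in Appendices B.4 and C.4.

## 5 Related Work

The closest work is [1], which introduces the model and proves (1) without a matching upper bound. Its companion [5] treats selection from a pool. The dispersion of lossy compression is due to [2, 6], and Tan [7] studies its third-order refinement.

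Kostina and Verdú [3] found the additional variance caused by noise that is independent across letters. The identity for $V_{\rm in}$ in Section 3 is the analogue of their decomposition, and Theorem 4.3 adapts the change of measure in [2, 3]. Independence across letters rules out the selection effect studied here. Other ways for an encoder to act on second-order fluctuations appear in feedback coding [8] and in coding with side information [9].

Our main estimate builds on the Gaussian Hölder inequality of Chen, Dafnis and Paouris [10], a form of the Brascamp–Lieb inequality. Lemma B.1 adapts the iteration in their first proof to bounded non-Gaussian summands at large-deviation scale.

Masiha et al. [11] earlier bounded expected generalization error through a rate-distortion problem with one shared hypothesis. Jordan [12] reports that standard network trainings vary little across seeds in population risk and make nearly uncorrelated errors. These observations resemble (C1) and (C3), but do not verify them.

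## 6 Conclusion

The rate-distortion function and the two dispersions of [1] do not determine the second-order sample complexity. Once the effective number of seeds is added, the best possible lower bound is explicit and is attained. The overfitting term acts as a Gaussian dispersion above $\sqrt k$ seeds, and an optimal strategy can exploit it below that threshold.

## Appendix A. Properties of the Limit Law

**Lemma A.1.**

1. $y_{A/r,B/r^2}=y_{A,B}/r$, and $y_{A,B}(p)$ is continuous in $(A,B)\in[0,\infty)^2$.
2. If $(A,B)\ne(0,0)$, then $y_{A,B}$ is continuous and strictly increasing in $p$.
3. If $A,B>0$, then $y_{A,B}(p)<\sqrt B\,\Phi^{-1}(p)$. Also $y_{A,B}(p)\le-A/(2p)+O(1)$ as $p\to0$.

*Proof.* The scaling identity is immediate. Let $\chi_p(z)=\mathrm{kl}(p\|\Phi(z))$ and $z_0=\Phi^{-1}(p)$, so that $\chi_p(z_0)=\chi_p'(z_0)=0$. The function

$$\omega(z)=(-\log\Phi)''(z)=1-\mathrm{Var}(G\mid G\le z)$$

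lies in $(0,1)$, with limits $1$ at $-\infty$ and $0$ at $+\infty$. Since $\chi_p''(z)=p\,\omega(z)+(1-p)\omega(-z)$, there is $c_p>0$ such that

$$c_p(z-z_0)^2\le\chi_p(z)<(z-z_0)^2/2\qquad(z\ne z_0).$$

Use the left inequality for all $z$ and the right one at $z=z_0-A/\sqrt B$. This gives

$$\sqrt Bz_0+A/2-A/(4c_p)\le y_{A,B}(p)<\sqrt Bz_0.$$

Continuity at $A=0$ and the first claim of part 3 follow. For the second claim, take $z=-A/(p\sqrt B)$ and use $-\log\Phi(z)=z^2/2+O(\log|z|)$.

For $A>0$, write $y=A/2+\min_x\{x+(B/A)\chi_p(x/\sqrt B)\}$. As $B\to0$, the objective tends to $x+(px_-^2+(1-p)x_+^2)/(2A)$, whose minimum is $-A/(2p)$. When convex functions on $\mathbb R$ converge pointwise to a coercive function, their minima converge. This proves the remaining continuity claims.

Strict monotonicity is clear on the boundary. For $A,B>0$, the minimizer $z$ has $\chi_p'(z)<0$, so $\Phi(z)<p$. Let $p'<p$. If $\Phi(z)\le p'$, then $\chi_{p'}(z)<\chi_p(z)$. Otherwise the point $\Phi^{-1}(p')<z$ gives a smaller objective for $p'$. ∎

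Every sequence of values of $k$ has a subsequence along which

$$\frac{kV_{\rm in}}{mr_k}\to A,\qquad\frac{kV_{\rm in}}{r_k^2}\to B.\tag{4}$$

Here $A/V_{\rm in}+\sqrt{B/V_{\rm in}}=1$, so $(A,B)\ne(0,0)$. Put

$$\Xi=\sqrt{BV_{\rm bet}/V_{\rm in}}\;G+y_{A,B}(U).\tag{5}$$

By Lemma A.1, $\Xi$ has no atoms and its support is an interval. It therefore has a unique $(1-\epsilon)$-quantile $\Lambda_\infty$. The variable in Definition 4.2, divided by $r_k$, tends to $\Xi$ almost surely. Hence

$$\Lambda_{k,m}(\epsilon)/r_k\to\Lambda_\infty.\tag{6}$$

*Proof of Theorem 4.6.* Parts 1 and 3 are (6) with $(A,B)=(0,V_{\rm in})$ and $(V_{\rm in},0)$. Part 2 follows from (6), scaling, and part 3 of Lemma A.1. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 Proof of Theorem 4.3

Let $E_t=\lambda\sum_i(f_t(W_i)-d)$. The event $\mathrm{succ}_t\ge p$ is the event

$$E_t+q_p(Z_t)\le\lambda k(d'-d).\tag{7}$$

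By (2), $\mathrm dP_W^{\otimes k}/\mathrm d\mu_t^{\otimes k}=c_t^ke^{E_t-J}\le e^{E_t-J}$. Therefore

$$\mathbb P[\mathrm{succ}_t\ge p,\ J\ge\gamma]\le e^{\lambda k(d'-d)-\gamma}\,\mathbb E_{\mu_t^{\otimes k}}e^{-q_p(Z_t)}.$$

Sum over the $e^{bn}$ datasets. ∎

### B.2 An Exponential Inequality

Consider sizes $n_k\to\infty$ and a scale $r$ in one of two settings:

- (S1) $r=k$, with $A=B=0$.
- (S2) $n_k\sim kR/b$ and $r=r_k$, along a subsequence satisfying (4).

Take any $t=t_k\in\mathcal T_{n_k}$ and drop the subscript $t$. In B.2 and B.3, probabilities refer to $\mu^{\otimes k}$. In both settings, $r\ge\sqrt k$ and $kV_{\rm in}/r^2\to B$. The constant $\rho=V_{\rm in}/m_{n_k}$ satisfies $\rho\to0$ and $k\rho/r\to A$. The quantities in (C1) and (C4) are $o(r/k)$.

**Lemma B.1.** Let $\varphi$ be smooth, with each derivative of positive order bounded. For positive $A'\ge A$ and $B'\ge B$,

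$$\limsup\frac1r\log\mathbb E\,e^{r\langle\varphi(Z/r)\rangle}\le\frac{B'}{A'}\log\mathbb E\,e^{(A'/B')\varphi(\sqrt{B'}G)}+\frac{B'-B}2\|\varphi''\|_\infty.$$

*Proof.* Put $\alpha=A'/B'$. For $0\le\tau\le1$, let

$$u(\tau,x)=\alpha^{-1}\log\mathbb E\,e^{\alpha\varphi(x+\sqrt{B'\tau}G)}.$$

The function $e^{\alpha u}$ solves the heat equation, so

$$u_\tau=\tfrac12B'u_{xx}+\tfrac12A'u_x^2.\tag{8}$$

Each $x$-derivative of $u$ is a polynomial in tilted averages of products of derivatives of $\varphi$. It is therefore bounded. By (8), so are $u_\tau$, $u_{\tau x}$ and $u_{\tau\tau}$. Moreover, $u_{xx}$ is a tilted mean of $\varphi''$ plus $\alpha$ times a tilted variance of $\varphi'$. Thus $u_{xx}\ge-\|\varphi''\|_\infty$.

Let $S_i(h)=r^{-1}\sum_{l\le i}X(W_l,h)$ and $F_i=r\langle u(1-i/k,S_i)\rangle$. Taylor expansion at $(1-i/k,S_i)$ gives

$$F_{i+1}-F_i=Y_1+Y_2-\frac rk\langle u_\tau\rangle+O\Big(\frac1{r^2}+\frac1k+\frac r{k^2}\Big),$$

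where

$$Y_1=\langle u_xX(W_{i+1},\cdot)\rangle,\qquad Y_2=\frac1{2r}\langle u_{xx}X(W_{i+1},\cdot)^2\rangle.$$

The remainder is $o(r/k)$. Also $Y_1=O(1)$, $Y_2=O(1/r)$ and $1/r\le r/k$.

Write $\mathbb E_i$ for expectation given $W_1,\dots,W_i$. Conditions (C1)–(C4) give, in that order,

$$\mathbb E_iY_1=o(r/k),\qquad\mathbb E_iY_2=\frac rk\Big(\frac B2\langle u_{xx}\rangle+o(1)\Big),$$

$$\mathbb E_iY_1^2\le\frac rk\big(A\langle u_x^2\rangle+o(1)\big),\qquad\mathbb E_i|Y_1|^3=o(r/k).$$

Furthermore, $\mathbb E_i|Y_1Y_2|=O(\sqrt\rho/r)=o(r/k)$ and $Y_2^2=o(r/k)$. All these estimates are uniform in $i$ and in the past. Expanding the exponential to second order and using (8), we obtain

$$\log\mathbb E_ie^{F_{i+1}-F_i}\le\frac rk\Big(\frac{A-A'}2\langle u_x^2\rangle+\frac{B-B'}2\langle u_{xx}\rangle+o(1)\Big)\le\frac rk\Big(\frac{B'-B}2\|\varphi''\|_\infty+o(1)\Big).$$

Iterate over $i$, noting that $F_0=ru(1,0)$ and $F_k=r\langle\varphi(Z/r)\rangle$. ∎

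### B.3 The Cost of Moving a Quantile

**Lemma B.2.** For each $p\in(0,1)$, $\liminf\Gamma(p)/r\ge y_{A,B}(p)$. In addition,

$$\mathbb E\,e^{-2q_p(Z)}\le e^{O(r)}.\tag{9}$$

*Proof.* Let $q=q_p(Z)/r$. At least a fraction $p$ of the seeds has $Z/r\le q$, so $q\ge-\langle|Z/r|\rangle/p$. Lemma B.1 with $\varphi(x)=(2/p)\sqrt{1+x^2}$ now gives (9).

Fix $A'>A$, $a\in\mathbb R$ and $\delta>0$. We claim that

$$-a+\limsup r^{-1}\log\mathbb P[q\le a]\le\delta-y_{A',B}(p).\tag{10}$$

Choose a smooth $\psi$ with $\mathbf 1_{(-\infty,a]}\le\psi\le\mathbf 1_{(-\infty,a+\delta]}$. Let $\varphi(x)=x+\beta\psi(x)$ with $\beta\ge0$. Since $\langle Z\rangle=0$, the event $q\le a$ implies $\langle\varphi(Z/r)\rangle\ge\beta p$. We combine Markov's inequality with Lemma B.1.

*Case $B>0$.* Take $B'=B$ and put $z=(a+\delta-A')/\sqrt B$. The linear part of $\varphi$ shifts the Gaussian variable $\sqrt BG$ by $A'$. Thus

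$$\limsup r^{-1}\log\mathbb P[q\le a]\le-\beta p+\frac{A'}2+\frac B{A'}\log\big(1+(e^{\beta A'/B}-1)\Phi(z)\big).$$

The infimum over $\beta\ge0$ is $A'/2-(B/A')\chi_p(z')$, where $z'=\min\{z,\Phi^{-1}(p)\}$. Since $-a\le\delta-A'-\sqrt Bz'$, claim (10) follows.

*Case $B=0$.* Let $B'\downarrow0$. By Laplace's method, the bound in Lemma B.1 tends to $\sup_x\{\varphi(x)-x^2/(2A')\}$. Put $v=A'-a-\delta$ and $\beta=v_+^2/(2A')$. The supremum is then at most $A'/2$. Hence the left side of (10) is at most

$$\delta-\frac{A'}2+v-\frac{p\,v_+^2}{2A'}\le\delta+\frac{A'(1-p)}{2p}.$$

This proves (10) in both cases.

By (9), the event $|q|\ge K$ contributes at most $e^{(C-K)r}$ to $\mathbb Ee^{-rq}$, with $C$ independent of $K$. Cover $[-K,K]$ by finitely many intervals $(a-\delta,a]$. By (10), each contributes at most $\exp(r(2\delta-y_{A',B}(p)+o(1)))$. Take $K$ large, and then let $\delta\downarrow0$ and $A'\downarrow A$. ∎

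### B.4 Proof of Theorem 4.4 and the Bound in Theorem 4.7

**Lemma B.3.** In setting (S1) or (S2), suppose that $bn_k-kR+\lambda k(d_k-d)\le xr$ for a constant $x$. Then

$$\limsup\,\mathrm{succ}^*(k,n_k,d_k)\le\mathbb P[\Xi\le x],$$

with $\Xi$ as in (5).

*Proof.* Lemma B.2 holds for every sequence $t_k$, so it applies to $\min_t\Gamma_t(p)$. Use Theorem 4.3 with $\gamma=kR+r(x-y_{A,B}(p)+\delta)$. The exponential term tends to zero. By the central limit theorem for $J$,

$$\limsup\mathbb P[\max_t\mathrm{succ}_t\ge p]\le\mathbb P\Big[\sqrt{BV_{\rm bet}/V_{\rm in}}\,G+y_{A,B}(p)\le x+\delta\Big].$$

Integrate over $p$, apply the reverse Fatou lemma, and let $\delta\downarrow0$. ∎

Suppose that (3) fails. Then for some $\delta>0$, along a subsequence satisfying (4), the sizes $n_k=n^*$ obey

$$bn_k\le kR+(\Lambda_\infty-\delta)r_k=kR+o(k).$$

If $bn_k\le k(R-\eta)$ infinitely often for some $\eta>0$, apply Lemma B.3 in setting (S1), where $\Xi=0$. The success probability then tends to zero along those $k$, a contradiction. Hence $n_k\sim kR/b$. Setting (S2) now bounds the limiting success probability by $\mathbb P[\Xi\le\Lambda_\infty-\delta]<1-\epsilon$. This contradiction proves Theorem 4.4.

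For Theorem 4.7, take $n_k=\lceil kR/b\rceil$ and $d_k=d+(\Lambda_{k,m}(\epsilon)-\delta r_k)/(\lambda k)$. Lemma B.3 and (6) show that $\mathrm{succ}^*<1-\epsilon$ for large $k$. Since success is monotone in the distortion level, $D_k\ge d_k$. ∎

## Appendix C. The Matching Construction

### C.1 The Task and the Learner

**Parameters.** Choose an integer $N$ and $\alpha\in(0,1)$ with $\alpha\log N<R<\log N$. Put

$$\kappa(\theta)=\log\frac{e^\theta+N-1}N,\qquad I(\theta)=\theta\kappa'(\theta)-\kappa(\theta).$$

On $[0,\infty)$, the function $I$ increases continuously and strictly from $0$ to $\log N$.

Let a random weight $\theta$ equal $\theta^+$ with probability $\alpha$, and $\theta^-$ otherwise. For each $\theta^+\ge I^{-1}(R)$, a unique $\theta^-\in(0,I^{-1}(R)]$ gives $\mathbb EI(\theta)=R$. As $\theta^+$ runs through this range, $\mathrm{Var}\,\kappa(\theta)$ moves continuously from $0$ to $\infty$. Choose $\theta^+$ so that this variance is $V_{\rm bet}$.

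**Regions.** A region is a tuple $w=(\theta,(\zeta_t),(\xi_{t,s}))$, where $t$ ranges over datasets and $0\le s\le m_{|t|}$. Each $\zeta_t$ is uniform on $\mathbb Z_N$, and each $\xi_{t,s}$ is a fair sign. All coordinates are independent, with one exception: for $N$ fixed datasets $t_0,\dots,t_{N-1}$, set $\zeta_{t_l}=\zeta_{t_0}+l$.

**Learner.** On $t\in\mathcal T_n$, the learner draws $s$ uniformly and outputs a hypothesis $h_{t,s}$ with

$$\mathsf d(w;h_{t,s})=M-\theta\mathbf 1\{\zeta_t=0\}+\sigma_n(\xi_{t,s}-\bar\xi_t),\qquad\sigma_n^2=V_{\rm in}\frac{m_n+1}{m_n}.$$

Here $\bar\xi_t$ is the average over $s$. The constant $M$ is large enough that $0\le\mathsf d\le2M$.

After division by $2M$, this distortion is a classification risk. Let the instances of region $w$ be $(w,v)$, with $v$ uniform on $[0,1)$. Record a sample by the symbol $\lfloor e^bv\rfloor$, and let its label be a fixed function of that symbol. Let $h_{t,s}$ err exactly when $v<\mathsf d(w;h_{t,s})/(2M)$. Every dataset is then obtainable from every region. Rescaling does not change $R$, $V_{\rm bet}$, $V_{\rm in}$ or $X_t$, so we keep the unscaled distortion.

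**Single-Letter Quantities.** We have $f_t(w)=M-\theta\mathbf 1\{\zeta_t=0\}$. Set

$$d=M-\mathbb E[\theta\kappa'(\theta)],\qquad j(w)=M-d-\kappa(\theta).$$

Then $\mathbb Ee^{j-(f_t-d)}=1$ for every $t$. Apply the Donsker–Varadhan inequality to each conditional law of $W$ given $T$. It gives

$$\mathbb I(W;T)\ge\mathbb Ej-(\mathbb Ef_T-d)=R-(\mathbb Ef_T-d).$$

Let $\mathcal S^*$ choose $t_l$ with probability $N^{-1}\exp(\theta\mathbf 1\{\zeta_{t_l}=0\}-\kappa(\theta))$. Its output is uniform, its expected distortion is $d$, and its mutual information is $R$. So it is optimal.

Tilting by $\lambda\theta$ in the same argument gives

$$R\big(M-\mathbb E[\theta\kappa'(\lambda\theta)]\big)=\mathbb EI(\lambda\theta)\qquad(\lambda>0).$$

This curve is smooth, with slope $-1$ at $d$. Thus $\lambda=1$, the function $j$ agrees with Section 2, and $\mathrm{Var}\,j=V_{\rm bet}$. Assumptions (I) and (III)–(VI) follow.

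**Effective Seeds.** The density of $\mu_t$ depends only on $(\theta,\zeta_t)$, so the signs remain fair and independent under $\mu_t$. Since $X_t=\sigma_n(\xi_{t,s}-\bar\xi_t)$, every seed has $\mu_t[X_t]=0$ and $\mu_t[X_t^2]=V_{\rm in}$. This gives (C1), (C2) and the prescribed value of $V_{\rm in}$. Next,

$$\langle gX_t\rangle_t=\frac{\sigma_n}{m_n+1}\sum_s(g_s-\bar g)\xi_{t,s}$$

has second moment $(V_{\rm in}/m_n)\mathrm{Var}(g)$, which gives (C3). For $|g|\le1$, Khintchine's inequality bounds its absolute third moment by $O(m_n^{-3/2})$, which gives (C4).

### C.2 The Mean Distortion

Take $n$ so large that $\mathcal T_n$ contains none of $t_0,\dots,t_{N-1}$. Given the weights $\theta^k$ of the $k$ regions, the variables $E_t$ and the vectors $Z_t$, for $t\in\mathcal T_n$, are all independent. Let

$$\Psi(\nu)=\log\mathbb E[e^{-\nu E_t}\mid\theta^k]=\sum_i\big(\kappa(\nu\theta_i)-\nu(M-d)\big).$$

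Then $\Psi(1)=-J$ and $\Psi'(1)=O_P(\sqrt k)$. Also $\Psi''\asymp k$ on $[1/2,3/2]$, uniformly in $\theta^k$.

**Lemma C.1.** There are $c,C>0$ such that, for large $k$ and $|a-\Psi'(1)|\le ck$,

$$\log\mathbb P[E_t\le-a\mid\theta^k]\ge-J-a-C(a-\Psi'(1))^2/k-C\log k.$$

*Proof.* Choose $\nu\in[1/2,3/2]$ with $\Psi'(\nu)=a$. Then $|\nu-1|\le C|a-\Psi'(1)|/k$. Under the tilt by $e^{-\nu E_t}$, the variable $E_t$ is a sum of bounded independent terms, with mean $-a$ and variance of order $k$.

By the Berry–Esseen theorem, for a large constant $K$, the interval $[-a-K,-a]$ has tilted probability at least $k^{-1/2}$. Its original probability is therefore at least $k^{-1/2}e^{\Psi(\nu)-\nu(a+K)}$. Finally, convexity gives

$$\Psi(\nu)-\nu a\ge\Psi(1)-a+(\nu-1)(\Psi'(1)-a).\qquad∎$$

To verify (II), take $a=\delta k$ and $n=\lceil k(R+2\delta)/b\rceil$, with $\delta$ small. By Lemma C.1 and independence, some $t\in\mathcal T_n$ has $E_t\le-\delta k$ with probability tending to one. Choosing it gives expected distortion at most $d-\delta+o(1)$. Conversely, any strategy with expected distortion at most $d$ has $bn\ge\sum_i\mathbb I(W_i;T)\ge kR$. Hence (II) holds.

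### C.3 The Noise

From now on, work in setting (S2), with $t\in\mathcal T_{n_k}$. The law of $Z_t$ is the same under $P_W^{\otimes k}$ and $\mu_t^{\otimes k}$, and it does not depend on the choice of $t$.

**Lemma C.2.** For each $p\in(0,1)$, there are numbers $a_k=O(r)$ such that

$$\log\mathbb P[q_p(Z_t)\le a_k]\ge a_k-r\,y_{A,B}(p)-o(r).$$

*Proof.* We first show that $\Gamma_t(p)\le r\,y_{A,B}(p)+o(r)$. Put $m'=m_{n_k}+1\sim m$ and $\sigma=\sigma_{n_k}$. Let $K_s$ be the sum of $\xi_{t,s}$ over the $k$ regions, and let $\bar K$ be the average of the $K_s$. Then $q_p(Z_t)=\sigma q_p(K)-\sigma\bar K$.

Let $\widetilde{\mathbb P}$ make all signs independent with mean $\eta=\tanh(\sigma/m')$. This change of measure absorbs $e^{\sigma\bar K}$:

$$e^{-\Gamma_t(p)}=\cosh(\sigma/m')^{km'}\;\widetilde{\mathbb E}\,e^{-\sigma q_p(K)}.$$

For any $z$, put $F=\widetilde{\mathbb P}[K_s\le k\eta+z\sqrt k]$. Restrict the expectation to the event $q_p(K)\le k\eta+z\sqrt k$. We have $km'\log\cosh(\sigma/m')=rA/2+o(r)$ and $\sigma k\eta=rA+o(r)$. Therefore

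$$\Gamma_t(p)\le rA/2+\sigma z\sqrt k-\log\mathbb P[\mathrm{Bin}(m',F)\ge pm']+o(r).\tag{11}$$

*Case $A=0$.* Fix $z>\Phi^{-1}(p)$. Then $F\to\Phi(z)>p$, and the binomial probability tends to one. Divide (11) by $r$, take the limit, and let $z\downarrow\Phi^{-1}(p)$.

*Case $A,B>0$.* Let $z$ be the minimizer in Definition 4.2. Again $F\to\Phi(z)$. By Stirling's formula, the binomial probability is at least $\exp(-m'(\chi_p(z)+o(1)))$. Since $m'/r\to B/A$, the required bound follows.

*Case $B=0$.* Take $z=-\sqrt{kV_{\rm in}}/(mp)$. Then $z\to-\infty$ and $z=o(\sqrt k)$, so the binomial moderate deviation estimate gives $\log F=-(1+o(1))z^2/2$. The probability in (11) is at least $F^{\lceil pm'\rceil}$. Hence

$$\limsup\Gamma_t(p)/r\le\frac A2-\frac Ap+\frac A{2p}=y_{A,0}(p).$$

It remains to locate $a_k$. Since $|q_p(Z_t)|=O(k)$, we can split $\mathbb Ee^{-q_p(Z_t)}$ over $O(k)$ unit intervals. Some integer $a_k$ therefore satisfies

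$$e^{-a_k}\mathbb P[q_p(Z_t)\le a_k]\ge\exp(-r\,y_{A,B}(p)-o(r)).$$

This forces $a_k\le Cr$. By (9), the left side is also at most $e^{a_k+O(r)}$, which forces $a_k\ge-Cr$. ∎

### C.4 Proof of Theorem 4.5 and Attainment in Theorem 4.7

Suppose that $k(d_k-d)=O(r)$ and $(bn_k-kR+k(d_k-d))/r\to x$. Fix $p$. Call $t\in\mathcal T_{n_k}$ *good* if

$$E_t\le k(d_k-d)-a_k\qquad\text{and}\qquad q_p(Z_t)\le a_k.$$

By (7), a good dataset has $\mathrm{succ}_t\ge p$.

Given $\theta^k$, datasets are good independently, with a common probability $\pi_k$. Since $r^2/k=o(r)$, Lemmas C.1 and C.2 give

$$\log(e^{bn_k}\pi_k)\ge r\Big(x-\frac{J-kR}r-y_{A,B}(p)-o_P(1)\Big).$$

The conditional probability that no dataset is good is at most $\exp(-e^{bn_k}\pi_k)$. The central limit theorem for $J$ therefore yields

$$\liminf\mathbb P[\max_t\mathrm{succ}_t\ge p]\ge\mathbb P\Big[\sqrt{BV_{\rm bet}/V_{\rm in}}\,G+y_{A,B}(p)<x\Big].$$

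Integrating over $p$ and applying Fatou's lemma, we get

$$\liminf\,\mathrm{succ}^*(k,n_k,d_k)\ge\mathbb P[\Xi<x].\tag{12}$$

Take $d_k=d$ and $n_k=\lceil(kR+\Lambda_{k,m}(\epsilon)+\delta r_k)/b\rceil$. Along every subsequence satisfying (4), we have $x=\Lambda_\infty+\delta$. The right side of (12) then exceeds $1-\epsilon$. Thus $n^*\le n_k$ for all large $k$.

For the reverse inequality, note that every hypothesis has population risk $M-\mathbb E\theta/N>d$. For fixed $n$ there are finitely many hypotheses, so the law of large numbers gives $\mathrm{succ}^*(k,n,d)\to0$. Hence $n^*\to\infty$, and Theorem 4.4 applies. This proves Theorem 4.5.

Finally, take $n_k=\lceil kR/b\rceil$ and $d_k=d+(\Lambda_{k,m}(\epsilon)+\delta r_k)/k$. Then (12) gives $D_k\le d_k$ for all large $k$, which completes the proof of Theorem 4.7. ∎

## Appendix D. Limitations

The explicit lower bounds require (C1)–(C4). Outside that class, only Theorem 4.3 is claimed. Sharpness means that some learner in the class attains the bound, and a particular learner may need more samples.

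The extremal learner is a random codebook on a continuum of regions, and its samples are stored in quantized form. Some richness of this kind is unavoidable. If $\{f_t\}$ obeys a uniform law of large numbers, then for large $k$ no strategy reaches an expected distortion $d$ that satisfies Assumption (V). We do not determine how much of the saving is available to practical algorithms.
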